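# Clockwork Attention: Deterministic Causal Coresets from Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Express maintains a small key-value cache that is accurate with high probability on a token stream fixed in advance. We ask how much accuracy must be given up if the cache has to be correct with certainty, on every stream and for every query. Our answer is Clockwork, a deterministic meta-procedure that turns an online mistake bound into a streaming coreset. If the symmetric convex hull of a function class can be learned at margin $\gamma$ with $D$ mistakes, then $s=O(D+\log(1/\gamma))$ stored points give error $O(\gamma\log(n/s))$ after $n$ arrivals. For bounded attention inputs in $\mathbb R^d$, a cache of $s$ weighted tokens has error $O(\sqrt d\log(n/s)/s)$, a logarithmic factor below deterministic merge-and-reduce. Adding $sd$ counters removes the $\sqrt d$. This improves on the $\log^{3/2}(n)/s$ rate of Express with the same order of memory and no failure probability. Our guarantees concern memory and accuracy, not runtime.

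## 1 Introduction

Express [9] converts a randomized halving algorithm into a causal attention cache whose size does not grow with the sequence length. Its analysis treats the tokens and queries as independent of the cache's coin flips. Decoding breaks that independence, because each new token is computed from the cache. Chen et al. [5] list such adaptive streams as an open problem for streaming attention.

The strongest remedy is a cache that uses no coins. The best deterministic guarantee we know of comes from merge-and-reduce, which multiplies the offline coreset size by $\log^2 n$ [12, Thm. 11]. One logarithm arises because the memory is divided among $\log n$ weight levels, and the other because the errors of these levels add. Greenwald and Khanna [10] removed one logarithm for quantiles by exploiting the order of the real line. Keys and values have no such order.

**Our contributions.** We show that online learnability can take the place of order.

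1. *Arbitrary function classes.* The sequential fat-shattering dimension of the symmetric convex hull bounds the size of a deterministic streaming coreset, at the cost of one logarithm in the error (Cor. 1).
2. *Kernel classes.* A class of Gaussian width $\omega$ has deterministic streaming $\varepsilon$-coresets of size $O((1+\omega)\varepsilon^{-1}\log(2+\varepsilon n))$ (Cor. 2). This improves the bounds of Karnin and Liberty [12] for logistic loss, covariance, and kernel density coresets.
3. *Causal attention.* A deterministic weighted cache attains error $O(\sqrt d\log(n/s)/s)$ for all streams, positions, and queries. With a side state of $sd$ counters, the error is $O(\log(n/s)/s)$ (Thm. 4).

**Paper organization.** Sec. 2 reviews causal attention and online learning. Sec. 3 describes Clockwork, states its guarantees, and compares them with earlier work. Sec. 4 discusses limitations. The proofs are in the appendices.

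**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The letters $C,C'$ denote universal constants that may change between uses. For a finitely supported measure $z=\sum_i z_i\delta_{x_i}$ and a function class $\mathcal F$, let $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sum_i z_if(x_i)|$. Unmarked norms are Euclidean or Hilbert norms.

## 2 Background on Attention and Online Learning

### 2.1 Attention with causal masking

Given keys and values $(k_i,v_i)_{i\ge1}$ in $\mathbb R^d$, the output for a query $q$ at position $n$ is $o_n(q)=A_n(q)/Z_n(q)$, where

$$A_n(q)=\frac1n\sum_{i\le n}e^{\langle q,k_i\rangle/\sqrt d}\,v_i,\qquad Z_n(q)=\frac1n\sum_{i\le n}e^{\langle q,k_i\rangle/\sqrt d}.$$

A *cache of size $s$* reads tokens $x_1,x_2,\dots$ and retains at most $s$ of them after each step, with positive weights $w_i$. Evicted tokens cannot be recovered. Writing $\mu_n=\sum_iw_i\delta_{x_i}$ for its contents after step $n$, we define its error on $\mathcal F$ by

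$$\operatorname{err}_n(\mathcal F)=\frac1n\Big\|\sum_{i\le n}\delta_{x_i}-\mu_n\Big\|_{\mathcal F}.$$

Memory means the state carried from one token to the next. We do not charge for the computation within an update.

The guarantee of Express does not survive feedback from its cache.

**Example 1 (Express under feedback).** After an initial phase, Express cuts the stream into strata and admits one uniformly chosen token from each [9, Subsample]. Take $d=1$ and set all keys and queries to zero. A source that observes admissions sends the value $0$ if the current stratum's token has already been admitted, and $1$ otherwise.

Every cached value is then $1$, so the approximate output at the start of each stratum is $1$. A stratum of length $N$ contains $(N+1)/2$ ones in expectation. For fixed cache parameters there are $O(\log n)$ strata by time $n$, so the expected exact output tends to $1/2$.

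Drawing fresh coins at each step can restore high-probability guarantees for sampling and merge-and-reduce algorithms [1, 4]. We seek a guarantee with no exceptional event.

### 2.2 Online learning with a margin

Suppose a learner is repeatedly shown a point $x$ and a threshold $\tau$. It must guess whether an unknown $f$ satisfies $f(x)\ge\tau+\gamma$ or $f(x)\le\tau-\gamma$. Its optimal worst-case number of mistakes is the following dimension [14, 18].

**Definition 1 (Sequential fat-shattering dimension).** Consider a complete binary tree of depth $D$ whose internal nodes carry pairs $(x,\tau)$. A class $\mathcal V$ *$\gamma$-shatters* the tree if, for every path $\sigma\in\{\pm1\}^D$, some $f\in\mathcal V$ satisfies $\sigma_i(f(x_i)-\tau_i)\ge\gamma$ at each node $(x_i,\tau_i)$ of the path. We write $\operatorname{sfat}_\gamma(\mathcal V)$ for the largest such depth and set $\operatorname{sfat}_\gamma(\emptyset)=-1$.

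Alon et al. [1] showed that the Boolean version of this dimension governs *random sampling* from adaptive streams. We apply it to $\operatorname{conv}(\pm\mathcal F)$, the convex hull of $\mathcal F\cup-\mathcal F$, and obtain deterministic caches that can be much more accurate than samples.

## 3 Clockwork Language Modeling

### 3.1 Clockwork

Fix a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$, a cache size $s$, and a margin $\gamma$ with $1/\gamma\in\mathbb N$. Let $m=s+1$.

A halving step sends each weight in one level to zero or to twice its value. Clockwork instead moves the weights of all levels together in small increments, with heavier tokens moving for longer. Only one signed sum, taken over the whole cache, then needs to be small. Simultaneous updates of this kind go back to Misra and Gries [16].

The difficulty is that a heavy token must keep its direction while lighter tokens come and go. Directions must therefore be chosen online against an adaptive opponent. With coefficients $\pm1$, the opponent can force a sum of length $\sqrt m$ even in the plane, by offering unit vectors orthogonal to the current sum. We avoid this obstruction by fixing directions online while allowing speeds to be revised.

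**Definition 2 (Balancer).** A *$\gamma$-balancer of capacity $m$* maps each list $(x_i,a_i)_{i=1}^j$, with $j\le m$ and labels $a_i\in[-1,1]$, to velocities $\xi_i\in[-1,1]\cap\gamma\mathbb Z$ with the following properties.

- **(B1)** There are signs $\sigma_i$, each determined by the first $i$ entries alone, such that $\sigma_i\xi_i\ge0$.
- **(B2)** $\sum_i|\xi_i|\ge\frac15(j-m/8)$.
- **(B3)** $\|\sum_i\xi_i\delta_{x_i}\|_{\mathcal F}+|\sum_i\xi_i|+|\sum_i\xi_ia_i|\le7\gamma m$.

Set $\Lambda=1/(10^6\gamma)$ and $\ell_n=17+\ln(n/m)$. For $w\ge\gamma$, let $p(w)$ be the largest power of two not exceeding $w/\gamma$. Each cached token is either *idle* or *running*.

> **Algorithm 1: Clockwork**
>
> Start with an empty cache and a clock $c=0$.
>
> **update**$(x_n)$: Insert $x_n$ as an idle token of weight $1$. If $n\ge m$ and $\ell_n>\Lambda$, evict everything. Otherwise, call **tick** as long as the cache holds $m$ tokens.
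>
> **tick**:
> 1. Each idle token whose weight $w$ satisfies $w\le8n/m$ and $p(w)\mid c$ begins a *run* of $p(w)$ ticks. Its label throughout the run is $a=\ln(w)/\Lambda$.
> 2. List the running tokens by decreasing run length, breaking ties by arrival time. Obtain velocities $\xi$ from the balancer.
> 3. Set $w_i\gets w_i+\gamma\xi_i/2$ for each running token, and set $c\gets c+1$.
> 4. A token whose run has ended is evicted if its weight is below $\gamma$. Otherwise it becomes idle.

The clock pauses between updates, so a run may span many arrivals. The case $\ell_n>\Lambda$ arises only once the bound below is trivial. The following guarantee is proved in App. A.

**Theorem 1 (Clockwork memory and quality).** *Given a $\gamma$-balancer of capacity $m$, every update of Clockwork terminates. After step $n$, it stores at most $s$ tokens and $O(s\log(2n/\gamma))$ further bits. It is exact for $n\le s$, and on every stream*

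$$\operatorname{err}_n(\mathcal F)\le3\cdot10^6\,\gamma\,\ell_n\qquad\text{for all }n>s.$$

*More precisely, $\sum_{i\le n}\delta_{x_i}-\mu_n$ is a sum of $O(n+n\ell_n/(\gamma m))$ measures, called losses. Each loss is known to the algorithm when it is incurred, and their $\mathcal F$-norms sum to at most $3\cdot10^6\gamma\ell_nn$.*

To construct a balancer, we run an online learner and always choose the sign it did not predict. No function in $\operatorname{conv}(\pm\mathcal F)$ can then fit nearly all the signs with a margin, and minimax duality converts this failure into suitable speeds. App. B gives the details.

**Theorem 2 (Balancers from mistake bounds).** *A $\gamma$-balancer of capacity $m$ exists whenever*

$$m\ge500\operatorname{sfat}_\gamma(\operatorname{conv}(\pm\mathcal F))+80\log_2(3/\gamma).$$

Replacing an arbitrary $\gamma\in(0,1]$ by $1/\lfloor1/\gamma\rfloor\in[\gamma,2\gamma]$ cannot increase the right-hand side. The two theorems therefore give our main result.

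**Corollary 1 (Deterministic causal coresets).** *Let $\gamma\in(0,1]$ and $s\ge500\operatorname{sfat}_\gamma(\operatorname{conv}(\pm\mathcal F))+80\log_2(3/\gamma)$. There is a deterministic cache of size $s$ such that, on every stream,*

$$\operatorname{err}_n(\mathcal F)\le C\gamma\log(2n/s)\qquad\text{for all }n>s.$$

The ordinary fat-shattering dimension gives a converse. Suppose $\operatorname{conv}(\pm\mathcal F)$ $\gamma$-shatters a tree of depth $2s$ whose pairs depend only on depth. Replacing each witness $f_\sigma$ by $(f_\sigma-f_{-\sigma})/2$ removes the thresholds. Hence $\|z\|_{\mathcal F}\ge\gamma\sum_i|z_i|$ for every measure on these $2s$ points, and any weighted selection of $s$ of them has error at least $\gamma/2$, even offline.

Thus, whenever the two dimensions are comparable, Cor. 1 is optimal up to one logarithm in the error, apart from a constant factor and an additive $O(\log(1/\gamma))$ in the size.

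We next bound the dimension for kernel classes. Let $\varphi$ map $\mathcal X$ into the unit ball of a Hilbert space $\mathcal H$. For a subset $\Theta$ of that ball, put $\mathcal F_\Theta=\{\langle\theta,\varphi(\cdot)\rangle:\theta\in\Theta\}$. Its *Gaussian width* is

$$\omega=\sup_{\text{finite }\Theta'\subseteq\Theta}\mathbb E\max_{\theta\in\Theta'}|G(\theta)|\in[0,\infty],$$

where $G$ is the centered Gaussian process with covariance $\langle\theta,\theta'\rangle$. The next two results are proved in App. C.

**Theorem 3 (Mistake bounds from Gaussian width).** *For every $\gamma>0$,*

$$\operatorname{sfat}_\gamma(\operatorname{conv}(\pm\mathcal F_\Theta))\le\min\{C\omega/\gamma,\ 4/\gamma^2\}.$$

**Corollary 2 (Kernel Clockwork guarantees).** *If $\omega<\infty$, then for every $s$ there is a deterministic cache of size $s$ such that, on every stream,*

$$\operatorname{err}_n(\mathcal F_\Theta)\le\frac{C(1+\omega)\log(2n/s)}{s}\qquad\text{for all }n>s.$$

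Up to the logarithm, this is the rate that Banaszczyk's vector balancing theorem [2] provides offline.

For example, consider $x\mapsto\sum_p\alpha_p\langle q,x\rangle^p$, with $q,x$ in the unit ball of $\mathbb R^d$ and $\sum_p(1+p^2)|\alpha_p|=O(1)$. This covers the logistic, sigmoid, and covariance problems of [12]. The embedding $x\mapsto\bigoplus_p\sqrt{|\alpha_p|}\,x^{\otimes p}$ is bounded and Lipschitz, so the covering argument of App. D gives $\omega=O(\sqrt d)$ after constant rescaling. The same holds for the Gaussian kernel of fixed bandwidth on a unit ball. For all these problems, Cor. 2 lowers the deterministic streaming size from $O(\frac{\sqrt d}{\varepsilon}\log^2\frac{\varepsilon n}{\sqrt d})$ [12, Thm. 11] to $O(\frac{\sqrt d}{\varepsilon}\log\frac{\varepsilon n}{\sqrt d})$ for $\varepsilon n\ge2\sqrt d$.

### 3.2 Clockwork Attention

Assume keys and queries have norm at most $R$ and values have norm at most $V$. Define

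$$r=R^2/\sqrt d,\qquad\rho_n(q)=Ve^r/Z_n(q)\le Ve^{2r}.$$

We apply Clockwork to a normalized version of the key-value kernel of [9]. In the first variant, the output is ordinary weighted attention over the cache. In the second, each loss from Thm. 1 is also approximated in a fixed space of dimension $sd$, and counters accumulate its coordinates. Pairing a sparse cache with a recurrent state has been explored empirically, for example in [8]. App. D proves the following guarantees.

**Theorem 4 (Quality of Clockwork Attention).** *There are deterministic algorithms satisfying the following for every stream, every $n>s$, and every query.*

*(a) Weighted attention over a cache of $s$ key-value pairs satisfies*

$$\|\hat o_n(q)-o_n(q)\|_2\le C\rho_n(q)\sqrt{d\log(2+r)}\;\frac{\log(2n/s)}{s}.$$

*(b) A cache of $s$ pairs together with $sd$ counters, each of $O(\log(nd))$ bits, gives*

$$\|\hat o_n(q)-o_n(q)\|_2\le C\rho_n(q)\sqrt{\log(2+r)}\;\frac{\log(2n/s)}{s}.$$

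With $O(sd)$ words, Thinformer Express [9, Thm. 3] guarantees an $\ell_\infty$ error of order

$$\frac{\rho_n'\sqrt{d\log(dn/\delta)\log(s)\log(s\log(n/s)/\delta)}}{s}$$

with probability $1-\delta$, for fixed tokens and queries. Here $\rho_n'$ is $\rho_n$ with realized norms in place of $R$ and the largest value entry in place of $V$.

If value entries are bounded by $b$, we may take $V=\sqrt d\,b$. Part (b) then has the same dependence on $d$, in the stronger $\ell_2$ norm. For bounded $r$ and $s=n^{\Theta(1)}$, it replaces $\log^{3/2}n$ by $\log n$, and it holds for all streams and queries with certainty. Express retains two advantages: it is fast, and its bound grows more slowly when $s$ is fixed and $n\to\infty$.

Liberty, Andoni, and Kleiner [13] construct offline coresets of size $O(\sqrt d\,e^{r+o(r)}/\varepsilon)$ that serve all queries when keys are centered and $V=1$; see also [6]. They prove a lower bound of $\Omega(\sqrt d\,e^r/\varepsilon)$ over a range of parameters. For centered keys, Jensen's inequality gives $Z_n(q)\ge1$. Part (a) therefore achieves this dependence on $d$, $\varepsilon$, and $e^r$ causally, losing $\log n$ where merge-and-reduce loses $\log^2n$. Part (b) avoids the $\sqrt d$ because it is not a pure coreset.

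Chen et al. [5] obtain better dependence on $\varepsilon$ in polylogarithmic dimension, and on $r$ for uncentered keys. Their algorithms are randomized, treat a fixed query, and suppress powers of $\log n$, so those results and Thm. 4 are incomparable.

## 4 Reflections and Conclusions

At polynomial sequence lengths, a causal cache needs no randomness to reach the accuracy guaranteed by Express. The reason extends beyond attention: a mistake bound for the convex hull supplies directions along which tokens of all weights can be thinned together.

Several limitations remain. The balancer consults exponentially many experts, the space used in Thm. 4(b) is not explicit, and our constants are large. We claim no practical implementation. Thm. 4 compares each layer with exact attention on the inputs that layer actually receives, and does not track errors across layers. Finally, we do not prove that the remaining logarithm is necessary for attention, although its analogue is necessary for comparison-based quantile summaries [7].

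## A Proof of Thm. 1: Clockwork memory and quality

**Weights and labels.** Idle tokens have weight at least $\gamma$, so $p(w)$ is defined. A run starting at weight $w$ changes it by at most $\gamma p(w)/2\le w/2$. Hence weights stay positive, and they are at most $12n/m$ at any step $n\ge m$.

Ticks occur only when $n\ge m$ and $17\le\ell_n\le\Lambda$. A run starts with $\gamma\le w\le8n/m$. We have $\ln(8n/m)\le\Lambda$, and $\ln(1/\gamma)=\ln(10^6\Lambda)\le\Lambda$ because $\Lambda\ge17$. Thus every label lies in $[-1,1]$.

**Lemma 1 (Runs are monotone).** *A token's weight is monotone during each of its runs.*

*Proof.* A run occupies an aligned dyadic interval $J$ of ticks. Any run that is at least as long and meets $J$ contains $J$. Hence the list up to and including this token, with its labels, is the same at every tick of $J$. By (B1), the token's sign is constant on $J$. ∎

**Lemma 2 (Number of ticks).** *If the $T$-th tick occurs during update $n$, then*

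$$B:=\gamma mT/2\le10^5\,n\ell_n.$$

*Proof.* We use induction on $T$. The claim is immediate if $B<200n$, so assume $B\ge200n$.

*Total weight.* By (B3), a tick increases the total weight by at most $7\gamma\cdot\gamma m/2$. Consider any of the first $T$ ticks, occurring during update $n'$. By the induction hypothesis, the total weight at its start is at most

$$n'+7\cdot10^5\gamma\ell_{n'}n'\le2n'.$$

At most $m/4$ tokens then weigh more than $8n'/m$. After tick $T$, the total weight is at most $2n+\gamma m/2\le3n$.

*Time spent running.* Call a token *waiting* at a tick if it remains idle although its weight is at most the current cutoff $8n'/m$. Let $N_{\rm run}$ and $N_{\rm wait}$ count the running and waiting token-tick pairs among the first $T$ ticks. The cache holds $m$ tokens at each tick, so

$$N_{\rm run}+N_{\rm wait}\ge3mT/4.$$

The cutoff never decreases. A waiting token of weight $w$ therefore waits fewer than $p(w)$ ticks before beginning a run of length $p(w)$. If that run has finished, charge the wait to it. Each of the $m$ tokens present at tick $T$ has at most one uncharged wait, of length at most $8n/(\gamma m)$. With $U=8n/\gamma$, this gives $N_{\rm wait}\le N_{\rm run}+U$, and hence

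$$N_{\rm run}\ge3mT/8-U/2.$$

Summing (B2) over the ticks yields

$$\sum_{\text{ticks}}\sum_i|\xi_i|\ge\tfrac15\big(N_{\rm run}-mT/8\big)\ge mT/20-U/10.$$

*Distance traveled.* For a run $J$, let $w_J$ be its starting weight and $\Delta_J$ its net change so far. Unfinished runs contribute at most $U$ to the last sum. By Lemma 1,

$$\sum_{J\text{ finished}}|\Delta_J|\ge\frac\gamma2\Big(\frac{mT}{20}-\frac{11U}{10}\Big)\ge\frac B{20}-5n\ge\frac B{40}.$$

Since $w_J<2\gamma p(w_J)$, we also have $\sum_{J\text{ finished}}w_J\le2\gamma mT=4B$. Cauchy–Schwarz gives

$$\sum_{J\text{ finished}}\Delta_J^2/w_J\ge B/6400.\tag{1}$$

*Entropy.* Let $\phi(w)=w\ln w-w+1$. Let $\Phi$ be the sum of $\phi$ over the weights of all $n$ tokens after tick $T$, where an evicted token is assigned its weight at eviction. We have $\phi(w)\le1+w(\ln w)_+$. Evicted weights are below $1$, and cached weights are at most $12n/m$ and total at most $3n$. Therefore

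$$\Phi\le n+3n\ell_n\le4n\ell_n.\tag{2}$$

For $|\Delta|\le w/2$, Taylor's theorem gives

$$\phi(w+\Delta)-\phi(w)\ge\Delta\ln w+\Delta^2/(3w).$$

Sum this over all runs, finished or not. The left side telescopes to $\Phi$, because $\phi(1)=0$. The linear terms are controlled by (B3):

$$\sum_J\Delta_J\ln w_J=\frac{\gamma\Lambda}2\sum_{\text{ticks}}\sum_i\xi_ia_i\ge-7\gamma\Lambda B=-7\cdot10^{-6}B.$$

Together with (1), this gives $\Phi\ge B/19200-7\cdot10^{-6}B\ge B/25000$. Comparing with (2) completes the induction. ∎

**Proof of quality claim.** By Lemma 2, every update terminates, and it leaves at most $s$ tokens. No tick or eviction occurs while $n\le s$.

The difference $\sum_{i\le n}\delta_{x_i}-\mu_n$ is the sum of one loss $-\frac\gamma2\sum_i\xi_i\delta_{x_i}$ per tick and one loss $w\delta_x$ per eviction. Lemma 2 bounds their number as claimed. If $\ell_n\le\Lambda$, their norms sum to at most

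$$7\gamma B+\gamma n\le10^6\gamma\ell_nn=n\ell_n/\Lambda.$$

If $\ell_n>\Lambda$, let $n_0$ be the last step before the rule that evicts everything first applies. The losses through step $n_0$ have total norm at most $n_0$, and the cache then weighs at most $2n_0$. Each later token loses its own unit weight. The total is at most $3n\le3n\ell_n/\Lambda$, as required.

**Proof of space claim.** Each token needs its weight, its weight at the start of its current run, its status, and its arrival time. Weights are multiples of $\gamma^2/2$ and are $O(n)$. The clock is polynomial in $n/\gamma$ by Lemma 2. Each of these quantities takes $O(\log(2n/\gamma))$ bits. ∎

## B Proof of Thm. 2: Balancers from mistake bounds

Let $\mathcal C=\operatorname{conv}(\pm\mathcal F)$ and $D=\operatorname{sfat}_\gamma(\mathcal C)$. We use the expert construction of [3, 18] and the weighted majority analysis of [15]. The final duality step follows the minimax proof of the hard-core lemma [11].

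**Experts.** For $\mathcal V\subseteq\mathcal C$ and a pair $(x,\tau)$, define

$$\mathcal V^\pm=\{f\in\mathcal V:\pm(f(x)-\tau)\ge\gamma\}.$$

Let the *favored sign* be the one whose subclass has larger $\operatorname{sfat}_\gamma$, with ties going to $+$. If $\mathcal V\ne\emptyset$, the unfavored subclass has strictly smaller dimension than $\mathcal V$. Otherwise, two shattered trees could be joined under the root $(x,\tau)$ to form a deeper one.

There is one expert for each choice of $b_0,b_1\in[-1,1]\cap\gamma\mathbb Z$ and $I\subseteq[m]$ with $|I|\le D$. It starts with $\mathcal V=\mathcal C$ and considers the pair $(x_i,b_0+b_1a_i)$ in round $i$. If $i\notin I$, it predicts the favored sign. If $i\in I$, it predicts the unfavored sign and replaces $\mathcal V$ by the corresponding subclass.

Let $H_2$ denote binary entropy. Since $H_2(1/500)<1/40$, the number $E$ of experts satisfies

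$$\log_2E\le2\log_2(3/\gamma)+mH_2(1/500)\le m/20.$$

**Signs.** Give each expert weight $1$, and halve its weight whenever it errs. In round $i$, choose $\sigma_i$ so that experts holding at least half the weight err, breaking ties by a fixed rule. This sign depends only on the first $i$ entries.

After $j$ rounds, the total weight is at most $E(3/4)^j$. Every expert has therefore made at least

$$j\log_2(4/3)-\log_2E\ge\tfrac25(j-m/8)\tag{3}$$

errors.

**No function fits the signs.** Fix $f\in\mathcal C$ and grid values $b_0,b_1$. Call round $i$ *good* if $\sigma_i(f(x_i)-b_0-b_1a_i)\ge\gamma$. Build $I$ round by round, including $i$ exactly when it is good and the favored sign differs from $\sigma_i$.

Each such round keeps $f$ in $\mathcal V$ and lowers $\operatorname{sfat}_\gamma(\mathcal V)$, so $|I|\le D$. The resulting expert is correct in every good round. By (3), at least $\frac25(j-m/8)$ rounds are not good.

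Now allow arbitrary $b_0,b_1\in[-1,1]$, and put $g_i=f(x_i)-b_0-b_1a_i$. Rounding $b_0$ and $b_1$ to the nearest grid values changes each $g_i$ by at most $\gamma$. Thus $\sigma_ig_i<2\gamma$ in at least $\frac25(j-m/8)$ rounds, and

$$\max_{\alpha\in[0,1]^j}\sum_i\alpha_i\Big(1-\frac{\sigma_ig_i}{4\gamma}\Big)\ge\tfrac15(j-m/8)_+.$$

**Speeds.** The possible vectors $g$ form a bounded convex subset of $\mathbb R^j$, and the last inequality extends to its closure. By the minimax theorem, a single $\alpha$ achieves the bound for all $g$. Set $\xi_i'=\sigma_i\alpha_i$. Optimizing over $f$, $b_0$, and $b_1$ gives

$$\sum_i|\xi_i'|-\frac1{4\gamma}\Big(\Big\|\sum_i\xi_i'\delta_{x_i}\Big\|_{\mathcal F}+\Big|\sum_i\xi_i'\Big|+\Big|\sum_i\xi_i'a_i\Big|\Big)\ge\tfrac15(j-m/8)_+.$$

Hence $\xi'$ satisfies (B1) and (B2), and the expression in parentheses is at most $4\gamma m$. Round each $\xi_i'$ away from zero to a multiple of $\gamma$. The result remains in $[-1,1]$ because $1/\gamma$ is an integer. Rounding preserves (B1) and (B2) and adds at most $3\gamma m$ to that expression, which proves (B3). ∎

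## C Proof of Thm. 3 and Cor. 2: Kernel Clockwork guarantees

**Proof of Thm. 3.** The set $K=\operatorname{conv}(\pm\Theta)$ has width $\omega$. We use Sudakov's inequality [19, Thm. 7.4.1]: the size $N(\eta)$ of a smallest $\eta$-net of $K$ satisfies $\eta\sqrt{\ln N(\eta)}\le C\omega$. We encode paths by perceptron mistakes, a device used for covering numbers in [20].

Suppose a tree of depth $D\ge1$ is $\gamma$-shattered. Set $\eta=\gamma\sqrt D/2$ and fix a smallest $\eta$-net of $K$. For a path $\sigma$ with witness $\theta\in K$, initialize $u$ at a net point within $\eta$ of $\theta$.

At the node $(x_i,\tau_i)$, guess $+$ if $\langle u,\varphi(x_i)\rangle\ge\tau_i$, and guess $-$ otherwise. After a wrong guess, replace $u$ by $u+\gamma\sigma_i\varphi(x_i)$. A wrong guess implies $\sigma_i\langle\theta-u,\varphi(x_i)\rangle\ge\gamma$, so the update lowers $\|\theta-u\|^2$ by at least $\gamma^2$. There are therefore at most $\eta^2/\gamma^2=D/4$ wrong guesses.

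The starting point and the positions of the wrong guesses determine the path. By Hoeffding's inequality,

$$2^D\le N(\eta)\sum_{i\le D/4}\binom Di\le N(\eta)\,2^De^{-D/8}.$$

Thus $\ln N(\eta)\ge D/8$, and Sudakov's inequality gives $\gamma D\le C\omega$. Moreover, $N(\eta)>1$ forces $\eta<1$, since otherwise $\{0\}$ is a net. This gives $D<4/\gamma^2$. ∎

**Proof of Cor. 2.** Let $\gamma=C'(1+\omega)/s$ for a large constant $C'$. If $\gamma\ge1$, the empty cache suffices, since its error is at most $1$. Otherwise $s>C'$ and $\gamma\ge1/s$, so $80\log_2(3/\gamma)\le s/2$. Thm. 3 gives $500\operatorname{sfat}_\gamma\le s/2$, and Cor. 1 applies. ∎

## D Proof of Thm. 4: Quality of Clockwork Attention

**The attention class.** For $z$ in the unit ball of $\mathbb R^d$, let

$$\Psi(z)=e^{-r/2}\bigoplus_{p\ge0}\sqrt{r^p/p!}\;z^{\otimes p}.$$

Then $\langle\Psi(z),\Psi(z')\rangle=e^{-r+r\langle z,z'\rangle}$ and $\|\Psi(z)\|\le1$. Since $\|z^{\otimes p}-z'^{\otimes p}\|\le p\|z-z'\|$, the Lipschitz constant of $\Psi$ is at most $\sqrt{r+r^2}\le1+r$. Define

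$$\varphi(k,v)=\tfrac1{\sqrt2}\Psi(k/R)\otimes(1,v/V),\qquad\Theta=\{\Psi(q/R)\otimes u:\|q\|\le R,\ u\in\mathbb R^{d+1},\ \|u\|\le1\}.$$

For $\eta\le1$, taking nets of the two balls shows that $\Theta$ has covering number $N(\eta)\le(6(1+r)/\eta)^{2d+1}$. The set $\Theta$ is symmetric, contains $0$, and lies in the unit ball. Dudley's inequality [19, Thm. 8.1.3] therefore gives

$$\omega\le C\int_0^1\sqrt{\ln N(\eta)}\,d\eta\le C\sqrt{d\log(2+r)}.\tag{4}$$

**From averages to outputs.** For $\theta=\Psi(q/R)\otimes u$,

$$\frac1n\sum_{i\le n}\langle\theta,\varphi(k_i,v_i)\rangle=\frac{e^{-r}}{\sqrt2}\big\langle u,(Z_n(q),A_n(q)/V)\big\rangle.$$

Suppose we can estimate this quantity within $\varepsilon$ for all $\theta\in\Theta$, by an estimate that is linear in $u$. The estimate defines a vector $(\hat Z,\hat A/V)$ within $\sqrt2e^r\varepsilon$ of $(Z_n,A_n/V)$. Hence

$$\mathcal E:=\|\hat A-A_n\|+V|\hat Z-Z_n|\le2Ve^r\varepsilon.$$

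Let $\hat o_n$ minimize $\|\hat A-\hat Zo\|$ over $\|o\|\le V$. When the estimate comes from a nonempty cache with positive weights, this is exactly weighted attention. Since $\|o_n\|\le V$,

$$Z_n\|\hat o_n-o_n\|=\|A_n-Z_n\hat o_n\|\le\mathcal E+\|\hat A-\hat Z\hat o_n\|\le\mathcal E+\|\hat A-\hat Zo_n\|\le2\mathcal E.$$

We conclude that

$$\|\hat o_n(q)-o_n(q)\|\le4\rho_n(q)\,\varepsilon.\tag{5}$$

**Proof of (a).** Combine Cor. 2 with (4) and (5). ∎

For part (b), we need the standard dual form of the $M^*$ bound.

**Lemma 3 (A fixed approximating space).** *If $0<\omega<\infty$ and $M\ge1$, there is a space $\mathcal Y$ of linear functionals, of dimension at most $M$, such that every $h\in\mathcal H$ satisfies*

$$\inf_{y\in\mathcal Y}\sup_{\theta\in\Theta}|\langle h,\theta\rangle-y(\theta)|\le C\omega\|h\|/\sqrt M.$$

*Proof.* By Sudakov's inequality, $\Theta$ is totally bounded. Choose a finite-rank orthogonal projection $P$ with $\|\theta-P\theta\|\le\omega/\sqrt M$ on $\Theta$. The closed convex hull $K_0$ of $\pm P\Theta$ has width at most $\omega$.

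The $M^*$ bound ([17]; [19, Thm. 9.4.2]) states that, for such a set, there is a linear map $L$ into $\mathbb R^M$ with $\|\theta\|\le C\omega/\sqrt M$ for all $\theta\in K_0\cap\ker L$. By the minimax theorem,

$$\inf_{c\in\mathbb R^M}\max_{\theta\in K_0}\big(\langle h,\theta\rangle-\langle c,L\theta\rangle\big)=\max_{\theta\in K_0\cap\ker L}\langle h,\theta\rangle\le C\omega\|h\|/\sqrt M.$$

Since $K_0$ is symmetric, the same bound holds with absolute values. Take $\mathcal Y=\{\theta\mapsto\langle c,LP\theta\rangle:c\in\mathbb R^M\}$ and add the projection error. ∎

**Proof of (b).** Run Clockwork for the class of all functions $\langle\theta,\varphi(\cdot)\rangle$ with $\|\theta\|\le1$. The norm of a loss $z$ is then $\|h_z\|$, where $h_z=\sum_iz_i\varphi(x_i)$. For $s$ above a universal constant, Thms. 2 and 3 permit $\gamma=\Theta(1/\sqrt s)$. By Thm. 1, there are $O(n\log(2n/s))$ losses, and

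$$\sum_z\|h_z\|\le Cn\log(2n/s)/\sqrt s.\tag{6}$$

For smaller $s$, evicting every token on arrival satisfies the same bounds.

Apply Lemma 3 to $\Theta$ with $M=sd$. The space $\mathcal Y$ does not depend on the stream. View it as a space of functions on $\Theta$ under the supremum norm, and fix an Auerbach basis, so that the basis vectors and coordinate functionals all have norm one.

Whenever a loss $z$ occurs, take a best approximation to $\langle h_z,\cdot\rangle$ in $\mathcal Y$. Round its coordinates to multiples of $1/(s^2d)$ and add them to the counters. Rounding changes the approximation by at most $1/s$ in norm. Before rounding, the approximation has norm at most $2\|h_z\|$, and so does each coordinate. By (6) and the bound on the number of losses, each counter needs $O(\log(nd))$ bits.

Let $y_n\in\mathcal Y$ be the function held by the counters. Estimate the average of $\langle\theta,\varphi(x_i)\rangle$ by

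$$\frac1n\Big(\sum_iw_i\langle\theta,\varphi(x_i)\rangle+y_n(\theta)\Big).$$

This estimate is linear in $u$. By Lemma 3 and (6), its error, uniformly over $\Theta$, is at most

$$\frac{C\omega}{\sqrt{sd}}\cdot\frac{\log(2n/s)}{\sqrt s}+\frac{C\log(2n/s)}s.$$

Substituting (4) and applying (5) proves the claim. ∎
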